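# Throughput of Iterative Backpressure Power Control without the High-SINR Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed gradient implementations of the Maximum Differential Backlog (MDB) policy in CDMA networks rely on replacing the link capacity log(1+SINR) by log SINR. We ask what throughput remains when the ascent is run on the exact formula. In every network with fixed gains and per-node peak power constraints, we show that every stationary point of the exact MDB problem attains a fraction 1−O(1/K) of the optimum, where K is the processing gain. The bound is explicit and needs no convexity. For i.i.d. arrivals with finite second moments, one gradient step per slot stabilizes the same fraction of the multi-hop stability region. For networks with one link per transmitter, a converse gives a zero–one law for the quality of stationary points at high SNR. Beyond the threshold in this law, we exhibit n-link networks in which the policy obtains only an O(1/n) fraction of the available throughput, although every link has high SINR at full power. If links are admitted one at a time, this happens immediately beyond the threshold. Further beyond it, and from suitable initial states, it happens to ordinary gradient projection.

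## I. Introduction

A controller for a multi-hop wireless network must share an interfering medium among queues whose arrival rates it does not know. Tassiulas and Ephremides [1] showed that this can be done without losing throughput. Their Maximum Differential Backlog (MDB) policy, extended to power control in [2], repeatedly maximizes a backlog-weighted sum of link rates. For CDMA networks, Xi and Yeh [3] carried out this maximization by distributed gradient projection. They proved that throughput optimality survives the time that the iterations need to converge.

The analysis in [3] replaces log(1+SINR) by log SINR, which makes the objective concave in the logarithms of the powers. With the exact formula the maximization is NP-hard [4]. The exact gradient, however, is as easy to obtain as the approximate one, so it is tempting to keep the method and correct the formula. The iterations then find only stationary points. Since each slot starts from the powers of the previous slot, a poor choice can persist.

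Two lines of research address the exact problem. The first searches globally, by random power selection or annealing [5], [6]. It obtains throughput guarantees by giving up local ascent. The second identifies networks whose rate region is convex. Conditions are known for two links [7], and for interference matrices with a nonnegative quasi-inverse or an inverse Z-matrix structure [8]–[10]. Outside such classes, the standard guarantee for local methods such as WMMSE [11] is convergence to a stationary point, with no bound on its value.

In this paper, we bound that value and study the resulting throughput. The results are organized around one parameter δ, which measures the cost of giving every link enough extra power for an SINR of one.

1. When δ is small, all stationary points are nearly optimal for all weights (Theorem 1). Every ascent policy, in the sense of Definition 1, then stabilizes nearly the whole stability region (Theorem 3).
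2. When δ is large and each transmitter has one link, some stationary point is poor (Theorem 2). For gains that are powers of a large parameter, the worst ratio tends to one or to zero according to the sign of an explicit exponent (Corollary 1).
3. In two families of single-hop networks, the policy is trapped at the throughput of time division (Theorems 4 and 5). The first uses one-at-a-time admission of links and shows that the threshold is sharp for ascent policies as a class. The second concerns simultaneous gradient projection from suitable initial states.

The closest earlier work is on treating interference as noise. Geng et al. [12] found a condition under which power control achieves the capacity region to within a constant gap. Yi and Caire [13] found a weaker condition under which the degrees-of-freedom region achieved by power control is convex. These results describe what a global optimizer can achieve. Our threshold coincides with the condition of [13], which therefore also marks where all stationary points become nearly optimal.

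Section II gives the model. Section III studies stationary points, and Section IV studies throughput. The longer queueing arguments are in the Appendix.

## II. Network Model and Ascent Policies

### A. Model of Stochastic CDMA Networks

The network has $n$ links, and $\mathcal O(u)$ is the set of links leaving node $u$. Let $p_k$ be the power on link $k$ as a fraction of its transmitter's peak power. The feasible set is

$$\Pi=\Big\{p\ge0:\ \sum_{k\in\mathcal O(u)}p_k\le1\ \text{ for all }u\Big\}.$$

With the noise normalized to one, link $k$ has interference-plus-noise power and rate

$$I_k(p)=1+\sum_jH_{kj}p_j,\qquad r_k(p)=\log\Big(1+\frac{g_kp_k}{I_k(p)}\Big).$$

Here $g_k>0$, and $H$ is any fixed nonnegative matrix with zero diagonal. This includes the model of [3] with any self-interference parameters. The direct gains $g_k$ are proportional to the processing gain $K$, while $H$ does not depend on $K$. We write $|\cdot|$ and $\|\cdot\|$ for the $L^1$ and $L^2$ norms, and put

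$$L=\max_k\max_{p\in\Pi}\log\big(I_k(p)+g_kp_k\big).$$

Thus $0\le r_k\le L$.

Node $u$ keeps a queue $U_u^m$ for each traffic type $m$, with $U_u^m=0$ at destinations. The arrival vectors $B[t]$ are i.i.d. over slots of unit length, with mean $a$ and finite second moments. In slot $t$, link $k$ offers service $R_k[t]=\int_t^{t+1}r_k(p(\tau))\,d\tau$. Each queue sends as much of its backlog as the offered service allows, and then receives relayed and new traffic. Initial states are deterministic, and decisions depend only on the past.

### B. Stability Region and Iterative MDB Policies

The stability region $\Lambda$ consists of the arrival rates that can be carried by a multi-commodity flow whose link loads are dominated by a point of $\operatorname{conv}r(\Pi)$ [2]. It therefore allows arbitrary time sharing. A policy *stabilizes* $a$ if

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|U[t]|<\infty .$$

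The MDB weight of link $k=(u,v)$ is $b_k[t]=\max_m(U_u^m[t]-U_v^m[t])^+$. A link with positive weight serves a maximizing type, and a link with zero weight carries no data. The exact MDB objective and its optimum are

$$F_b(p)=\sum_kb_kr_k(p),\qquad F_b^*=\max_{p\in\Pi}F_b(p).$$

Let $\operatorname{gap}(p,b)=\max_{q\in\Pi}\nabla F_b(p)\cdot(q-p)$. A point is *stationary* if its gap is zero. The quality of the worst stationary point is

$$\sigma=\inf\big\{F_b(p)/F_b^*:\ b\ge0,\ b\ne0,\ \operatorname{gap}(p,b)=0\big\}.$$

**Definition 1.** An *ascent policy* starts each slot from the powers that ended the previous slot. With $b=b[t]$, it satisfies the following conditions.

1. $F_b(p(\tau))$ is nondecreasing on $[t,t+1]$.
2. For each $\zeta>0$ there is a constant $\gamma>0$ such that, in every slot, either $F_b$ rises by at least $\gamma|b|$, or $\operatorname{gap}(p(\tau),b)\le\zeta|b|$ at some time in the slot.

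Any ascent that reaches a stationary point within each slot qualifies. This corresponds to the convergence idealization in [3]. A policy also qualifies if it makes one or more iterations per slot of the gradient projection

$$p\leftarrow\big[p+\beta\,\nabla F_b(p)/|b|\big]_\Pi ,\tag{1}$$

where the constant $1/\beta$ bounds the norms of the Hessians of the $r_k$ on $\Pi$, and $p$ is unchanged when $b=0$.

To see this, note that the new point maximizes $\nabla F_b(p)\cdot(q-p)-|b|\|q-p\|^2/(2\beta)$ over $q\in\Pi$. This expression is a lower bound on $F_b(q)-F_b(p)$. If the gap exceeds $\zeta|b|$, the gain is therefore at least $|b|\max_{0\le s\le1}(s\zeta-s^2n/(2\beta))$.

Unlike [3], we iterate on the powers rather than their logarithms, since the exact optimum may switch links off.

## III. Stationary Points of the Exact MDB Problem

### A. Marginal Gains

Define

$$e_k=\frac{I_k}{g_k},\qquad A_k=p_k+e_k,\qquad y_k=\frac{b_k}{A_k},\qquad c_k=\frac{y_kp_k}{I_k}.$$

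Here $e_k$ is the power that gives link $k$ an SINR of one, and $r_k=\log(g_kA_k/I_k)$. Differentiation gives

$$\partial_jF_b=y_j-\sum_kc_kH_{kj},\qquad p\cdot\nabla F_b=\sum_kc_k\ge0.\tag{2}$$

The number $c_k$ is an interference price [14]. It equals the quantity $b_k/I_k$ collected by the protocol of [3], multiplied by $\mathrm{SINR}_k/(1+\mathrm{SINR}_k)$. The projection in (1) separates over nodes. Hence (1) can be implemented with the same kind of broadcasts, together with the sum $|b|$.

### B. Conditions for Near-Optimality

Define

$$\delta=\max_{p\in\Pi}\ \max\Big\{\max_k\frac{\sum_jH_{kj}e_j(p)}{I_k(p)},\ \ \max_u\sum_{j\in\mathcal O(u)}e_j(p)\Big\}.$$

Adding the powers $e_j$ raises the interference-plus-noise at any receiver by at most the fraction $\delta$. It also uses at most the fraction $\delta$ of any power budget. The parameter $\delta$ is exactly proportional to $1/K$.

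**Theorem 1.** *In every network, if $p$ is stationary for $b\ge0$, then*

$$F_b^*-F_b(p)\le(2+3L)\,\delta\,|b|.\tag{3}$$

*Moreover,*

$$\sigma\ge1-\frac{(2+3L)\,\delta}{\log(1+1/\delta)}.\tag{4}$$

For a fixed network, $L=\log K+O(1)$, so (4) gives $1-\sigma\le(3+o(1))\delta$ as $K\to\infty$. The bound has no explicit dependence on network size. If the row sums of $H$ are at most $J-1$ and out-degrees are at most $d$, then $\delta\le J\max(J,d)/g_{\min}$ and $L\le\log(J+g_{\max})$.

The proof uses the log-convexity of interference, as the high-SINR theory does, but applies it to the shifted powers $A_j$. The shift matters on links of low SINR, and stationarity forces their total weight to be small.

*Proof:* Since $\Pi$ is a polytope, there are multipliers $\mu_u,\nu_j\ge0$ such that

$$y_j+\nu_j=\mu_u+\sum_kc_kH_{kj},\qquad j\in\mathcal O(u).\tag{5}$$

Here $\nu_jp_j=0$, and $\mu_u=0$ unless node $u$ uses its whole budget. By (2),

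$$\sum_u\mu_u=\sum_kc_k\le\sum_kc_kI_k\le|b|.$$

Put $d_k=\sum_jH_{kj}e_j\le\delta I_k$. The last display bounds $\sum_k c_kd_k$. Multiplying (5) by $e_j$ and summing, we obtain

$$\sum_kc_kd_k\le\delta|b|,\qquad\sum_j(y_j+\nu_j)e_j\le2\delta|b|.\tag{6}$$

Take any $p'\in\Pi$, and mark quantities evaluated there with a prime. Set

$$X_j=\log\frac{A_j'}{A_j},\qquad J_k=1+\sum_jH_{kj}A_j=I_k+d_k,\qquad Y_k=\frac1{J_k}\sum_jH_{kj}A_jX_j .$$

Since $1\le g_jA_j\le \exp L$ throughout $\Pi$, we have $|X_j|\le L$ and $|Y_k|\le L$. Jensen's inequality gives $\log(J_k'/J_k)\ge Y_k$. Also $I_k\le J_k$ and $J_k'\le(1+\delta)I_k'$. Therefore $\log(I_k'/I_k)\ge Y_k-\delta$, and

$$F_b(p')-F_b(p)\le\delta|b|+\sum_jb_jX_j-\sum_kb_kY_k .$$

Substitute $b_j=y_jA_j$ and (5) in the first sum. Use $\nu_jA_j=\nu_je_j$ and $c_kJ_k-b_k=c_kd_k-y_ke_k$. The right side becomes

$$\delta|b|+\sum_u\mu_u\sum_{j\in\mathcal O(u)}A_jX_j-\sum_j\nu_je_jX_j+\sum_k(c_kd_k-y_ke_k)Y_k .$$

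Now $A_jX_j\le A_j'-A_j\le p_j'-p_j+e_j'$. A node with $\mu_u>0$ has a tight budget at $p$, so the second term is at most $\delta\sum_u\mu_u\le\delta|b|$. By (6), the last two terms total at most $3L\delta|b|$. This proves (3).

The continuous map $p\mapsto e(p)/\delta$ sends $\Pi$ into itself. At a fixed point, every link has SINR $1/\delta$. Hence $F_b^*\ge|b|\log(1+1/\delta)$, and (4) follows. □

The order $\delta L$ in (3) cannot be improved. Take three links with separate transmitters and a common direct gain $g\ge h(1+h)$. Let $H_{12}=H_{23}=h\ge7$, with no other interference. Then $\delta=h(1+h)/g$. By (2), $p=(1,0,1)$ is stationary for

$$b=\big(1,\ h(1+h)/(1+g),\ b_3\big)$$

and every $b_3\ge0$. As $b_3\downarrow0$, the point $(1,h/g,0)$ is better by at least $\delta(\tfrac12\log(1+h)-1)>0$. For $g=h^\lambda$ with fixed $\lambda>2$ and large $h$, this is of order $\delta L|b|$. The example also shows that suboptimal stationary points can persist however large $K$ is.

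### C. Converse and Zero–One Law

**Theorem 2.** *If $n\ge2$ and each transmitter has one link, then*

$$\sigma\le\frac{2n^2(1+L)}{\delta\,\log(1+g_{\min})}.$$

*Proof:* Define

$$\delta_0=\max_{j;\ k\ne j;\ i\ne j}\ \max\Big\{\frac{H_{kj}(1+H_{ji})}{g_j(1+H_{ki})},\ \frac{1+H_{ji}}{g_j}\Big\},$$

where $i=k$ is allowed. We first show that

$$\delta_0\le\delta\le n^2\delta_0.\tag{7}$$

For the lower bound, let link $i$ alone transmit at full power. For the upper bound, use

$$\frac{I_j(p)}{I_k(p)}\le\sum_{i\ne j}\frac{1+H_{ji}p_i}{1+H_{ki}p_i}\le\sum_{i\ne j}\max\Big\{1,\frac{1+H_{ji}}{1+H_{ki}}\Big\},$$

together with $H_{kj}/g_j\le\delta_0$ and $e_j\le n\delta_0$.

Next, let $\mathcal A$ be a set of one or two links, and let $p$ be its indicator vector. Give each link in $\mathcal A$ the weight $b_k=A_k$, so that $y_k=1$ and $c_k=1/I_k$. Give each other link the weight

$$b_j=e_j\sum_{k\in\mathcal A}H_{kj}/I_k .$$

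By (2), the derivatives of the silent links vanish. The derivative of an active link $k$ is $1$ if it is alone, and $1-H_{ik}/(1+H_{ik})>0$ if its partner is $i$. So $p$ is stationary. For an active link,

$$b_kr_k=r_k+e_k\log(1+1/e_k)\le L+1,$$

whence $F_b(p)\le2(1+L)$.

Choose indices attaining $\delta_0$. Take $\mathcal A=\{k,i\}$ if the first expression attains it, and $\mathcal A=\{j,i\}$ otherwise. In both cases $b_j\ge\delta_0$. Serving link $j$ alone gives $F_b^*\ge\delta_0\log(1+g_{\min})$. The claim follows from (7). □

**Corollary 1.** *Fix $n\ge2$ links with separate transmitters. Let $g_j=x^{\alpha_j}$ with $\alpha_j>0$, and $H_{kj}=x^{\alpha_{kj}}$ with $\alpha_{kj}\ge0$ for $k\ne j$. Put $\alpha_{kk}=0$ and*

$$\Delta=\max_{j;\ k\ne j;\ i\ne j}\big(\alpha_{kj}+\alpha_{ji}-\alpha_{ki}-\alpha_j\big).$$

*As $x\to\infty$, we have $\sigma=1-O(x^{\Delta})$ if $\Delta<0$, and $\sigma=O(x^{-\Delta})$ if $\Delta>0$.*

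*Proof:* Since $H_{ij}\ge1$ for $i\ne j$, the second expression in $\delta_0$ is dominated by the first with $k=i$. So (7) gives $\delta=\Theta(x^\Delta)$. Both $L$ and $\log(1+g_{\min})$ are $\Theta(\log x)$. Apply Theorems 1 and 2. □

The inequality $\Delta\le0$ is the condition of Yi and Caire [13].

## IV. Throughput of the Iterative Maximum Differential Backlog Policy

### A. Guaranteed Throughput

A scheduler that attains a fixed fraction of the maximum weight in every slot stabilizes that fraction of $\Lambda$ [15]. An ascent policy need not do so in every slot, because it may be far from stationarity. In such slots, however, it gains a fixed multiple of $|b|$, and its total gain is limited by the movement of the weights. This yields the following result, proved in Appendix A. For the high-SINR objective, one iteration per slot was studied in [16].

**Theorem 3.** *In every network of Section II, every ascent policy stabilizes each $a$ such that $a+\varepsilon\mathbf 1\in\sigma\Lambda$ for some $\varepsilon>0$. In particular, it achieves at least the fraction of $\Lambda$ given by (4).*

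A poor stationary point does not by itself imply poor throughput, since growing queues may dislodge it. We now show that they can instead drive the policy from one poor point to the next indefinitely.

In the rest of this section, the links have distinct endpoints and each carries its own single-hop traffic of mean $a$. Thus $b[t]=U[t]$ and $\Pi=[0,1]^n$. All direct gains equal $g$, and $\bar R=\log(1+g)$ is the rate of a link that transmits alone.

**Lemma 1.** *If only links 1 and 2 transmit and $H_{12}H_{21}\ge1+g$, then $r_1+r_2\le\bar R$.*

*Proof:* The claim is equivalent to $p_1I_2+p_2I_1+gp_1p_2\le I_1I_2$. Since $p_k^2\le p_k$ and $p_1+p_2\le1+p_1p_2$, the left side is at most

$$1+H_{21}p_1+H_{12}p_2+(1+g)p_1p_2\le I_1I_2.\qquad□$$

For symmetric gains, this threshold appears in [7].

### B. Collapse at the Threshold

A *one-at-a-time policy* begins each slot by ascending to a stationary point of the problem restricted to the links now transmitting. While some silent link has a positive derivative, it admits one such link and ascends to a stationary point for the enlarged set. Links that end an ascent at zero power are silent again. As in [3], the ascents are assumed to finish within the slot.

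**Theorem 4.** *Let all cross gains equal $h$, with $h^2>1+g$. Start a one-at-a-time policy from any backlog, with at most one link transmitting. Then it ends every slot at a stationary point of the full problem, and its total rate never exceeds $\bar R$. If $a>\bar R/n$, the backlog grows linearly almost surely.*

*Proof:* Suppose that link 1 alone transmits and link 2 is admitted. If $b_1>0$, then $p_1=1$. Whether or not $b_1>0$, admission implies

$$b_2(1+g)>b_1h(1+h),\qquad\text{and hence}\qquad b_2h>b_1(1+h).\tag{8}$$

We claim that $(0,1)$ is the only stationary point for these two links.

If both powers are below one, stationarity gives $p\cdot\nabla F_b=0$. By (2), $c_1=c_2=0$, so $\partial_2F_b>0$, a contradiction.

If $p_1=1$, then $\partial_2F_b$ has the sign of

$$b_2(1+hp_2)(1+g+hp_2)-b_1h(1+h+gp_2).$$

This is positive by (8) and $h(1+h)>g$. So $p_2=1$ in every case.

With $p_2=1$, the derivative $\partial_1F_b$ has the sign of

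$$b_1(1+hp_1)(1+g+hp_1)-b_2h(1+h+gp_1).$$

This is convex in $p_1$, and by (8) it is negative at $0$ and at $1$. Hence $p_1=0$, which proves the claim.

Each admission therefore replaces the active link, if there is one, by a link of larger weight. The procedure stops after at most $n$ admissions, at a stationary point of the full problem. At most two links ever transmit together, so Lemma 1 bounds the total rate. The strong law of large numbers gives $\liminf|U[t]|/t\ge na-\bar R$. □

Now fix $n$, put $g=h^\lambda$, and let $h\to\infty$. Here $\Delta=2-\lambda$. For $\lambda>2$, every ascent policy achieves a fraction of $\Lambda$ tending to one. For $1<\lambda<2$, full power gives every link an SINR tending to infinity and the rate $(\lambda-1+o(1))\log h$. Yet the one-at-a-time policy supports at most the fraction

$$\frac{\lambda}{n(\lambda-1)}+o(1)$$

of this rate. The limiting guarantee for the class of ascent policies thus drops from $1$ to at most $2/n$ as $\lambda$ crosses $2$.

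### C. Collapse of Gradient Projection

Theorem 4 relies on the order of the updates. In the next network, the simultaneous iteration (1) fails as well. Index the links cyclically and set

$$g=x^{10},\qquad H_{k+1,k}=x^3,\qquad H_{kj}=x^8\ \text{ for all other pairs }k\ne j.\tag{9}$$

For large $x$, full power gives every link an SINR of at least $x^2/n$ and the rate $(1/5-o(1))\bar R$.

**Theorem 5.** *Fix $n\ge6$ and $1/n<\kappa<1/5$. For all sufficiently large $x$, the following holds in the network (9) with $a=\kappa\bar R$.*

1. *The arrival rates lie in the interior of $\Lambda$.*
2. *Let the policy make a finite, positive number of iterations (1) in each slot. The step sizes are common to all links, may vary between iterations, and are at least some $\beta_0>0$. Then for every $\eta>0$ there is an initial state from which, with probability at least $1-\eta$,*

$$\liminf_{t\to\infty}|U[t]|/t\ge na-\bar R>0 .$$

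Taking $\kappa$ near $1/n$ gives instability at a fraction of the full-power rate arbitrarily close to $5/n$. By contrast, suppose that the high-SINR objective is maximized at the start of every slot. Actual rates exceed their approximations, so $b\cdot R\ge|b|\log(x^2/n)$. The drift inequality (11) then shows stability at every load in Theorem 5, for large $x$. In this network, optimizing the approximate formula is better than ascending the exact one by a factor of order $n$.

The mechanism is as follows. A link that transmits alone has a quiet receiver, so its interference price is very high and all other links stay silent. When its queue is nearly drained, its successor starts to transmit. The successor suffers little interference from it, and so quickly acquires a price high enough to keep the others out. Service passes around the ring in growing cycles, as in classical instability examples for queueing networks [17]. Appendices B and C give the proof.

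## V. Conclusion

We have studied iterative MDB control with the exact capacity formula. When $\delta$ is small, every ascent policy is nearly throughput optimal, even if suboptimal stationary points exist. High SINR alone is not enough, since there are high-SINR networks in which ascent does no better than time division.

We have not treated the boundary case $\Delta=0$, and we do not claim a throughput loss in every network with $\Delta>0$. The threshold is sharp for ascent policies as a class. Whether it is sharp for iteration (1) alone remains open, since the network (9) lies well beyond it.

## Appendix

### A. Proof of Theorem 3

Let $\eta=\varepsilon/(2n)$. There is $\zeta>0$ such that

$$\operatorname{gap}(p,b)\le\zeta|b|\quad\Longrightarrow\quad F_b(p)\ge\sigma F_b^*-\eta|b|.$$

Otherwise, normalizing $|b|=1$ and passing to a convergent subsequence would give a stationary point that contradicts the definition of $\sigma$.

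Take the corresponding $\gamma$ from Definition 1, and let $G_t\ge0$ be the rise of $F_{b[t]}$ during slot $t$. If $G_t\ge\gamma|b|$, then $\sigma F_b^*\le L|b|\le LG_t/\gamma$. Otherwise the gap is at most $\zeta|b|$ at some time in the slot, and $F_b(p(t))\ge\sigma F_b^*-\eta|b|-G_t$. In both cases, with $C_1=\max(1,L/\gamma)$,

$$b[t]\cdot R[t]\ge F_{b[t]}(p(t))\ge\sigma F_{b[t]}^*-\eta|b[t]|-C_1G_t .\tag{10}$$

Since $|F_b(p)-F_{b'}(p)|\le L|b-b'|$, telescoping gives

$$\sum_{t<T}G_t\le L|b[0]|+2L\sum_{t<T}\big|b[t+1]-b[t]\big|.$$

The weights are Lipschitz functions of $U$, whose increments have bounded mean norm. Hence $\sum_{t<T}\mathbb EG_t=O(T)$.

Each queue satisfies $U[t+1]\le(U[t]-\text{out})^++\text{in}+B[t]$, where "out" and "in" are its offered outgoing and incoming services. Squaring and summing over queues gives

$$\mathbb E\|U[t+1]\|^2-\mathbb E\|U[t]\|^2\le C_2+2\,\mathbb E\big(U[t]\cdot a-b[t]\cdot R[t]\big)\tag{11}$$

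for a constant $C_2$.

For $a'\in\Lambda$, multiplying the flow conservation constraints by the queue lengths gives $U\cdot a'\le F_b^*$. Thus $U\cdot a\le\sigma F_b^*-\varepsilon|U|$. Also $|b|\le n|U|$. Substituting these bounds and (10) into (11), and summing over $t$, we obtain

$$\varepsilon\sum_{t<T}\mathbb E|U[t]|\le\|U[0]\|^2+C_2T+2C_1\sum_{t<T}\mathbb EG_t=O(T).\qquad□$$

### B. Marginal Gains in the Ring Network

Let $\mathbf 1_k$ be the $k$th unit vector, and define

$$\mathcal D=\{p\in[0,1]^n:\ p_k=0\text{ for }k\ge3,\ \ p_1^2+p_2^2\ge1\}.$$

For a constant $C$, consider weights satisfying

$$b_1,b_2>0,\qquad b_n\le b_2/4,\qquad b_k\le Cb_2\quad(k\ge3),\tag{12}$$

and put $z=b_2/(xb_1)$.

**Lemma 2.** *Fix $C$. For all sufficiently large $x$, the following hold in the network (9) whenever $p\in\mathcal D$ and $b$ satisfies (12).*

- *(a) If $z\le3$, a step (1) of any size maps $p$ into $\mathcal D$.*
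- *(b) If $z\le1/2$ and $p=\mathbf 1_1$, the step leaves $p$ unchanged.*
- *(c) If $z\ge3/2$, then $\partial_2F_b>0$.*
- *(d) If $z\ge1/4$ and $p_2\ge x^{-7}$, then $\partial_1F_b<0<\partial_2F_b$.*

*Proof:* We have $I_1=1+x^8p_2$ and $I_2=1+x^3p_1$, while $I_k\ge x^8p_1+x^3p_2$ for $k\ge3$. Put

$$m=\frac{p_2}{A_2}\ge\frac{p_2}{p_2+2x^{-7}}.$$

Then $c_2=b_2m/I_2$ and $c_1\le b_1/I_1$. By (2),

$$\partial_1F_b=\frac{b_1}{A_1}-x^3c_2,\qquad\partial_2F_b=\frac{b_2}{A_2}-x^8c_1,$$

$$\partial_kF_b=\frac{x^{10}b_k}{I_k}-H_{1k}c_1-x^8c_2\qquad(k\ge3).$$

*(a)* We first show that $\partial_kF_b<0$ for $k\ge3$. By (12), this holds whenever $mI_k/I_2>Cx^2$. There are three cases.

- If $p_2\ge1/2$, then $m\ge1/2$ and $I_k/I_2\ge x^3/2$, which suffices.
- If $x^{-9}\le p_2<1/2$, then $p_1\ge1/2$. So $m\ge x^{-2}/3$ and $I_k/I_2\ge x^5/2$, which suffices.
- If $p_2<x^{-9}$, then $p_1=1-o(1)$ and $c_1=(1+o(1))b_1$. The positive term in $\partial_kF_b$ is at most $(1+o(1))x^2b_k$. For $k=n$ this is at most $(3/4+o(1))x^3b_1$, while $H_{1n}=x^3$. For $3\le k<n$ it is $O(x^3b_1)$, while $H_{1k}=x^8$. In both cases $H_{1k}c_1$ is larger.

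So links $3,\dots,n$ remain silent. Let $q$ be the new point. If a coordinate is clipped at one, then $\|q\|\ge1$. Otherwise $q=(p+\beta\nabla F_b/|b|)^+$, and (2) gives $p\cdot q\ge\|p\|^2$. Hence $\|q\|\ge\|p\|\ge1$.

*(b)* At $\mathbf 1_1$ we have $\partial_1F_b>0$ and $\partial_2F_b=(z-1+o(1))x^8b_1<0$. The remaining derivatives are negative by the proof of (a).

*(c), (d)* Since $x^8A_2\le x^8p_2+x+x^{-2}$, the derivative $\partial_2F_b$ is positive whenever

$$zx(1+x^8p_2)>x^8p_2+x+x^{-2}.$$

This holds if $z\ge3/2$. It also holds if $z\ge1/4$ and $x^8p_2\ge x$.

Finally, $\partial_1F_b<0$ is equivalent to $I_2<zxm\cdot x^3A_1$. On $\mathcal D$ we have $x^3A_1\ge x^3p_1+xp_2\ge1$, so $I_2\le2x^3A_1$. In case (d), $m\ge1/3$, and therefore $zxm\ge x/12>2$. □

### C. Proof of Theorem 5

The first assertion holds because $\kappa<1/5$. For the second, we compare the queues with an ideal round-robin cycle.

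*The ideal cycle.* Put $\theta=\kappa/(1-\kappa)$, so that $1/(n-1)<\theta<1/4$. Suppose a fluid backlog $u$ is served at rate $\bar R$ on link 1 until that queue empties. Every other queue gains $\theta u_1$. After a cyclic shift of the labels, the backlog is

$$\Phi u=(u_2+\theta u_1,\ \dots,\ u_n+\theta u_1,\ 0).$$

The leading $(n-1)\times(n-1)$ block of $\Phi$ is nonnegative and irreducible, with a positive diagonal entry. By the Perron–Frobenius theorem, $\Phi$ has a simple, strictly dominant eigenvalue $\rho$. Its eigenvector $v$, normalized by $|v|=1$, has $v_1,\dots,v_{n-1}>0$ and $v_n=0$. Summing coordinates gives $\rho=1+((n-1)\theta-1)v_1>1$.

On the hyperplane $\sum_k u_k=1$, the map $\varphi(u)=\Phi u/\sum_k(\Phi u)_k$ fixes $v$. Its derivative there has spectral radius below one. In a suitable norm, $\varphi$ therefore maps every sufficiently small closed ball $\mathcal N$ about $v$ into a strictly smaller concentric ball.

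During the ideal phase started at $v$, the ratio of queue $n$ to queue 2 is at most

$$\frac{\theta v_1}{v_2+\theta v_1}=\frac\theta\rho<\frac14 .$$

We can thus fix $\mathcal N$ and $C$ so that $u_1$ and $u_2$ are bounded away from zero on $\mathcal N$, and the last two conditions in (12) hold with a uniform margin along every ideal phase started in $\mathcal N$. These choices, and all constants implied by $O$ and $\Theta$ below, depend only on $n$ and $\kappa$.

*Choice of constants.* Fix a large $x$. By compactness, the derivatives in Lemma 2(c) and (d), divided by $|b|$, are bounded away from zero when $z\le3$. So there is an integer $M$, depending also on $x$ and $\beta_0$, such that $M$ slots under either condition carry the powers concerned to their limits.

Start from $U[0]=S_0v$ and $p=\mathbf 1_1$. Let $\mathcal G$ be the event that

$$\Big|\sum_{s<t}B_k[s]-at\Big|\le\frac{S_0+t}{6x^2}\qquad\text{for all }k\text{ and }t .$$

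By the strong law, $\mathbb P(\mathcal G)\to1$ as $S_0\to\infty$. Choose $S_0\ge4M\bar Rx^2$ with $\mathbb P(\mathcal G)\ge1-\eta$, and work on $\mathcal G$.

Call a slot boundary $T$ *regular* if the total rate has never exceeded $\bar R$ before $T$ and, after a cyclic relabeling, $p(T)=\mathbf 1_1$ and $U[T]/|U[T]|\in\mathcal N$. Time $0$ is regular. We show that each regular time is followed by another.

Let $T$ be regular and put $S=|U[T]|$. For large $x$ we have $na-\bar R\ge1$ and $n/(6x^2)\le1/2$, so $S\ge(S_0+T)/2$. On any subinterval of $[T,T+S]$, the arrivals to each queue therefore differ from their mean by at most $S/x^2$. Also $2M\bar R\le S/x^2$. Hence, in this window, the queues change by $O(S/x^2)$ over any $2M$ or fewer slots.

We follow three stages by induction on the slots. The estimates show at each slot that queues $2,\dots,n$ are within $O(S/x)$ of the ideal phase and that $z\le3$. Thus (12) holds, and Lemma 2(a) keeps $p$ in $\mathcal D$.

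*Stage 1.* Initially $z=O(1/x)$. Let $t_1$ be the first slot boundary with $z\ge1/2$. Until then, $p=\mathbf 1_1$ by Lemma 2(b). Up to an error of $S/x^2$, queue 1 falls at rate $\bar R-a$ and every other queue grows at rate $a$. So $t_1$ occurs, and

$$U_1[t_1]=\Theta(S/x),\qquad U_k[t_1]=U_k[T]+\theta U_1[T]+O(S/x)\quad(k\ge2).$$

One slot changes the queues by only $O(S/x^2)$, so $z=1/2+O(1/x)$ at $t_1$.

*Stage 2.* Let $t_2\ge t_1$ be the first slot boundary with $z\ge2$ or $p_2\ge x^{-7}$. While $p_2<x^{-7}$, we have $p_1\ge1/2$ and $I_1\le1+x$, so $r_1\ge\bar R/2$. Apart from the arrival error, queue 1 then falls at rate at least $\bar R/4$. If $p_2$ reaches $x^{-7}$ inside a slot, Lemma 2(d) keeps it at or above that level, and the stage ends with that slot.

Consequently the stage lasts $O(S/(x\bar R))$ slots, during which all queues change by $O(S/x)$. Throughout it, $U_1\le U_1[t_1]+O(S/x^2)$ and $U_2=(1+O(1/x))U_2[t_1]$. It follows that

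$$1/2-O(1/x)\le z\le2+O(1/x),$$

which justifies the use of Lemma 2(d) at each step of the induction.

*Stage 3.* During the next $2M$ slots, $z$ changes by $O(1/x)$. If $z\ge2$ at $t_2$, Lemma 2(c) raises $p_2$ to one within $M$ slots. Otherwise $p_2\ge x^{-7}$ already. In either case, Lemma 2(d) brings $p$ to $\mathbf 1_2$ within $M$ further slots and holds it there.

Put $T'=t_2+2M$. Then $T'-T\le S/(\bar R-a)+O(S/x)\le S$, so the arrival estimate applies to all three stages. Only links 1 and 2 have transmitted, and $H_{12}H_{21}=x^{11}\ge1+g$. By Lemma 1, the total rate has remained at most $\bar R$. After shifting the labels,

$$p(T')=\mathbf 1_1,\qquad U[T']=\Phi U[T]+O(S/x).$$

Since $\varphi(\mathcal N)$ lies in a strictly smaller ball, $T'$ is regular for large $x$.

By induction, the total rate never exceeds $\bar R$ on $\mathcal G$. The strong law then gives $\liminf|U[t]|/t\ge na-\bar R$ almost surely on $\mathcal G$. □
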